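# Critical Step Sizes for Finite Termination of the Delayed Star Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected star subgradient method with a constant step size and bounded delays, on continuous quasi-convex problems whose solution set contains a ball of radius $\delta$. We ask how large the step may be if every run is to reach a solution in finitely many iterations. For each bounded delay sequence, the critical step is $2\delta/(2\bar\tau+1)$, where $\bar\tau$ is the lower Cesàro mean of the delays. If the objective is coercive or the constraint set is compact, the lower Banach mean replaces $\bar\tau$. When the dimension is unrestricted, convexity does not raise this second threshold. In fixed dimension it can: for each constant delay $\tau\ge1$, the critical step for convex problems in $\mathbb R^n$, $n\ge2$, exceeds $2\delta/(2\tau+1)$ by a relative amount between $c/n^2$ and $C_\tau\log n/n^2$.

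**Keywords:** delay; quasi-convex optimization; star subgradient; finite termination; critical step size

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex and $X$ is nonempty, closed and convex. Write $X^*$ for the solution set and $f^*$ for the optimal value. We call (1) a *$\delta$-problem* if $X^*$ contains an open ball of radius $\delta>0$, whose center we denote by $x^*$.

The star subgradient method for (1) was analyzed by Kiwiel [1], and an inexact version by Hu et al. [2]. On a $\delta$-problem it terminates finitely for every constant step $\alpha<2\delta$; see [3]. Pankoon and Nimana [4] let iteration $k$ use a star subgradient that is $\tau_k\le\tau$ iterations old. Under a Hölder condition, they proved finite termination for $\alpha<2\delta/(2\tau+3)$ [4] (Theorem 5).

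We ask what determines the largest safe step. Which feature of the delay sequence matters? Does it help that the directions come from a convex function, and does the dimension play a role? Put

$$\bar\tau:=\liminf_{N\to\infty}\frac1N\sum_{k<N}\tau_k,\qquad \underline\tau:=\lim_{N\to\infty}\ \inf_{a\ge0}\frac1N\sum_{k=a}^{a+N-1}\tau_k .$$

The second limit exists by superadditivity. For bounded delays we prove the following, without a Hölder condition.

- Over all $\delta$-problems, the critical step is $2\delta/(2\bar\tau+1)$ (Theorem 1).
- If $f$ is coercive or $X$ is compact, it is $2\delta/(2\underline\tau+1)$. Unconstrained convex problems of unrestricted dimension already force this value (Theorem 2).
- For a fixed constant delay $\tau\ge1$, convexity in $\mathbb R^n$ raises the critical step by a relative amount of order $n^{-2}$, up to a factor $\log n$ (Theorem 3).

The last two results are the main ones. With a constant delay, a nonterminating run near the threshold must move almost straight most of the time. A convex objective decreases along such stretches, so a recurrent run must somehow regain its objective value. We show that this is possible and measure how many dimensions it takes.

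For smooth problems, delayed gradient descent on quadratics is analyzed tightly in [5], and rates involving the average delay appear in [6,7]. Dimension dependence has been studied for the last iterate of the undelayed subgradient method [8] and for the length of quasi-convex descent curves [9]. We know of no earlier exact termination threshold under delay, nor of a result on its dependence on dimension.

Several of our tools are classical. The basic inequality follows the perceptron argument [10]. The counterexamples use Afriat's construction of a function from ordered half-spaces [11] and the maximum-of-coordinates function familiar from lower bounds [12]. Cycles are used to refute convergence of other methods in [13]. Lemma 2 extends the log-determinant argument of online learning [14] to nested windows.

Section 2 collects notation and two auxiliary lemmas. Section 3 states the method and proves the three theorems, one in each subsection. Section 4 evaluates the thresholds for standard delay rules, and Section 5 concludes.

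## 2. Preliminaries

We use the Euclidean inner product and norm, and write $t_+=\max\{t,0\}$. The metric projection satisfies $\langle y-P_X(y),z-P_X(y)\rangle\le0$ for all $z\in X$. The star subdifferential is

$$\partial^\star f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

For convex $f$, it contains all positive multiples of ordinary subgradients.

We call (1) *plateau-free* if every $y$ with $f(y)>f^*$ is a limit of points with smaller values. Problems with convex or semistrictly quasi-convex $f$ are plateau-free, as one sees by moving from $y$ toward a solution.

**Lemma 1.** *There is a unit-speed curve $\gamma$ on the unit sphere of $\ell^2(\mathbb Z)$, with Lipschitz derivative, such that:*

*(i) $\langle\gamma(\theta),\gamma(\theta')\rangle$ is nonnegative, and vanishes if $|\theta-\theta'|\ge4$;*

*(ii) this inner product is nondecreasing in $\theta$ for $\theta\le\theta'$ and nonincreasing for $\theta\ge\theta'$;*

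*(iii) $\gamma([0,\Theta])$ spans a space of dimension at most $\Theta+4$.*

**Proof.** Let $\phi(t)=\cos^2(\pi t/3)$ for $|t|\le3/2$, and $\phi(t)=0$ otherwise. The curve $\theta\mapsto\sqrt{8/9}\,(\phi(\theta-l))_{l\in\mathbb Z}$ has norm $1$, a Lipschitz derivative, and constant speed $2\pi/\sqrt{27}\in(1,4/3)$. Parametrizing by arc length gives (i) and (iii).

We check (ii) in the original parameter. Let $\theta\le\theta'$. Since $\phi$ is even and log-concave, $\phi(\theta'-s)/\phi(\theta-s)$ is nondecreasing in $s$ on $|s-\theta|<3/2$. Let $\kappa$ be its value at $s=\theta$. The number $\phi'(\theta-l)$ has the sign of $l-\theta$ on this interval and vanishes outside it. Hence

$$\sum_l\phi'(\theta-l)\phi(\theta'-l)\ge\kappa\sum_l\phi'(\theta-l)\phi(\theta-l)=0 .$$

The case $\theta\ge\theta'$ follows by reflection. □

**Lemma 2.** *Let $M_0,\dots,M_{B-1}$ be positive semidefinite $n\times n$ matrices of trace $1$, and let $\mu>0$. For each $b$, let $I_b\subset\{0,\dots,b\}$ be an interval containing $b$, and suppose that $b'\in I_b$ implies $I_{b'}\subset I_b$. If $A_b$ is the average of $M_{b'}$ over $b'\in I_b$, then*

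$$\sum_{b<B}\operatorname{tr}\big((\mathrm{Id}+\mu A_b)^{-1}M_b\big)\le B\,\frac n\mu\log\Big(1+\frac\mu n\Big).$$

**Proof.** Denote the summands by $T_b$. The function $\Phi(S,s)=\frac s\mu\log\det(\mathrm{Id}+\mu S/s)$, with $\Phi(0,0)=0$, is concave and positively homogeneous, hence superadditive. With $A=S/s$, its gradient in $S$ is $(\mathrm{Id}+\mu A)^{-1}$. Its derivative in $s$ is nonnegative, because $\log(1+t)\ge t/(1+t)$. Writing $\Phi(I)=\Phi(\sum_{b\in I}M_b,|I|)$, we obtain from concavity that

$$\Phi(I_b)-\Phi(I_b\setminus\{b\})\ge T_b .$$

Call an interval $I$ closed if it contains $I_b$ for each $b\in I$. If $b$ is the last element of a closed interval $I$, then $I\setminus I_b$ and $I_b\setminus\{b\}$ are closed. Induction on $|I|$ therefore gives

$$\sum_{b'\in I}T_{b'}\le\Phi(I\setminus I_b)+\Phi(I_b\setminus\{b\})+T_b\le\Phi(I).$$

Take $I=\{0,\dots,B-1\}$ and apply the arithmetic–geometric mean inequality to the eigenvalues. □

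## 3. Algorithm and Termination Results

The following assumption holds throughout.

**Assumption 1.** *The delays form a fixed sequence of integers with $0\le\tau_k\le\tau$.*

We study the constant-step case of DSSM-II from [4].

> **Algorithm 1** Delayed Star Subgradient Method
>
> **Initialization:** Choose $\alpha>0$ and $x_0=x_{-1}=\dots=x_{-\tau}\in X$.
>
> **Iterative Step:** Stop if $x_k\in X^*$. Otherwise set $x_{k+1}:=P_X(x_k-\alpha g_{k-\tau_k})$, where each $g_j$ is a unit vector in $\partial^\star f(x_j)$.

The *critical step* of a class of $\delta$-problems is the infimum of those $\alpha$ for which some run on some problem in the class never stops.

**Remark 1.** Apart from the radius $\delta$, the conditions defining our classes are invariant under dilation. So only $\alpha/\delta$ matters, and every step above the critical one admits a nonterminating run. In all proofs we take $\alpha=1$ and vary $\delta$. We write $v_j=-g_j$ and $d_k=x_{k+1}-x_k$, so that $\|d_k\|\le1$.

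### 3.1. General Quasi-Convex Problems

**Lemma 3.** *Consider a nonterminating run, and let $z\in X$, $k\ge0$ and $j=k-\tau_k$. Then*

$$\tfrac12\|x_{k+1}-z\|^2\le\tfrac12\|x_k-z\|^2-\langle v_j,z-x_j\rangle+\tau_k+\tfrac12-\tfrac12\sum_{i=j}^k\|v_j-d_i\|^2, \tag{2}$$

*with equality if $X=\mathbb R^n$ and $j\ge0$. Moreover, $\langle v_j,x^*-x_j\rangle\ge\delta$.*

**Proof.** The projection inequality gives $\langle d_k,x_{k+1}-z\rangle\le\langle v_j,x_{k+1}-z\rangle$. Therefore

$$\tfrac12\|x_{k+1}-z\|^2-\tfrac12\|x_k-z\|^2\le\langle v_j,x_j-z\rangle+\sum_{i=j}^k\langle v_j,d_i\rangle-\tfrac12\|d_k\|^2 .$$

Substitute $2\langle v_j,d_i\rangle=1+\|d_i\|^2-\|v_j-d_i\|^2$ and use $\|d_i\|\le1$. Both estimates are equalities in the stated case. For the last claim, apply the definition of $\partial^\star f(x_j)$ to $x^*-tv_j\in X^*$ and let $t\uparrow\delta$. □

**Theorem 1.** *Under Assumption 1, the critical step for all $\delta$-problems is $2\delta/(2\bar\tau+1)$. The value is the same for unconstrained $\delta$-problems in $\mathbb R^2$ with Lipschitz $f$.*

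**Proof.** For a nonterminating run, Lemma 3 gives

$$0\le\tfrac12\|x_0-x^*\|^2+\sum_{k<N}(\tau_k+\tfrac12-\delta)\qquad\text{for all }N.$$

Thus $\delta\le\bar\tau+\frac12$.

Conversely, let $\delta<\delta'<\delta'+\varepsilon<\bar\tau+\frac12$, and put $f(x)=\min\{(\|x\|-\delta)_+,\delta'-\delta\}$ on $\mathbb R^2$. For $\|x\|>\delta'$, let $V(x)$ be the counterclockwise-pointing unit vector with $\langle V(x),x\rangle=-\delta'$. The strict sublevel set at $x$ is the open disc of radius $\delta'$, so $-V(x)\in\partial^\star f(x)$. Use $v_j=V(x_j)$.

The derivative of $V$ is $O(1/\|x\|)$ at infinity. By the equality case of (2), there is $R>\delta'$ such that

$$\tfrac12\|x_{k+1}\|^2\ge\tfrac12\|x_k\|^2+\tau_k+\tfrac12-\delta'-\varepsilon$$

whenever $k\ge\tau$ and $x_0,\dots,x_k$ have norm at least $R$. The partial sums of $\tau_k+\frac12-\delta'-\varepsilon$ are bounded below. If $\|x_0\|$ is large enough, induction gives $\|x_k\|\ge R$ for all $k$. □

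This example relies on a plateau, where every direction separating the iterate from the larger disc is admissible. Convex examples need a different construction.

### 3.2. Coercive and Convex Problems

Let $\sigma:\mathbb N_0\to\mathbb Z$ satisfy $k-\tau\le\sigma(k)\le k$. We say that step $k$ *uses* the index $\sigma(k)$, and let $m_j\le\tau+1$ be the number of steps using $j$. Among any $\tau+1$ consecutive nonnegative indices, at least one is used.

A *lap of length $L$* assigns a unit vector $u_j$ to each used $j\in[0,L)$. With $u_j=0$ outside $[0,L)$, its positions are $y_k=\sum_{0\le i<k}u_{\sigma(i)}$. The next lap leaves the origin along coordinate directions, spirals slowly outward through new dimensions, and returns along a line.

**Lemma 4.** *There are constants $K>\tau$, $C$ and $L_0$, depending only on $\tau$, with the following property. For each $\sigma$ and $L\ge L_0$, there is a lap in a space of dimension at most $C\sqrt L$, together with orthonormal vectors $e_1,\dots,e_K$ and an index $J\in[K,K(\tau+1)]$, satisfying (a)–(d). Here $U$ is the set of used indices in $[J,L)$, and $p<q$ are its two smallest elements.*

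*(a) $\sum_jm_ju_j=0$, and $u_p,u_q$ are linearly independent.*

*(b) For $j<J$, $u_j$ is some $e_s$ with $\langle e_s,y_j\rangle=0$. All coordinates $\langle e_s,y_k\rangle$ are nonnegative, and they are at least $1/2$ for $J\le k\le J+4\tau+4$.*

*(c) $\langle u_j,y_j\rangle<0$ for $j\in U$. There is a total order $\prec$ on $U$ such that $\langle u_j,y_i-y_j\rangle>0$ whenever $i\prec j$.*

*(d) $-\sum_jm_j\langle u_j,y_j\rangle\ge\sum_{k<L}\big(k-\sigma(k)+\frac12\big)-C\log L$.*

**Proof.** Implied constants depend only on $\tau$. We first fix $K$ large in terms of these constants, and then take $L$ large. The construction has three stages, and a step is named after the stage of the index it uses.

*Launch.* As long as some $\langle e_s,y_j\rangle$ vanishes, set $u_j=e_s$ for the smallest such $s$. Let $J$ be the first index at which none vanishes. Each $e_s$ is chosen at most $\tau+1$ times, because step $j+\tau$ uses an index in $[j,j+\tau]$. Hence $K\le J\le K(\tau+1)$. The coordinates $w_s$ of $w=\sum_{j<J}m_ju_j$ lie in $[1,(\tau+1)^2]$. Put $r=\|w\|\ge\sqrt K$.

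*Spiral.* Place a copy of $\gamma$ so that $\gamma(0)=w/r$ and the part of its span orthogonal to $w$ is orthogonal to every $e_s$. For a unit vector $u$ in this span,

$$\langle e_s,u\rangle=w_s\langle w,u\rangle/r^2=O(1/r). \tag{3}$$

Let $t_j=\sum_{J\le i<j}m_i=j-J+O(1)$. Let $E$ be the largest index with $\rho:=t_L-t_E\ge\sqrt L/3$, so that $\rho=\sqrt L/3+O(1)$. For $J\le j\le E$, put

$$r_j^2=r^2+\kappa(t_j-5r)_+,$$

where $\kappa$ is chosen so that $r_E=\rho$. Since $\kappa\to1/9$ as $L\to\infty$, we may assume $1/10\le\kappa\le1/4$.

Set $z_j=r_j\gamma(\theta_j)$, where $\theta_J=0$ and $\theta_{j+1}\ge\theta_j$ is minimal with $\|z_{j+1}-z_j\|=m_j$. This parameter exists by continuity and Lemma 1(i), since $0\le r_{j+1}-r_j\le m_j/r_j$. For used $j\in[J,E)$, let $u_j=(z_{j+1}-z_j)/m_j$. As $\gamma$ has unit speed and a Lipschitz derivative,

$$\theta_{j+1}-\theta_j=O(1/r_j),\qquad u_j=\gamma'(\theta_j)+O(1/r_j). \tag{4}$$

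In particular, spiral vectors whose indices are $O(1)$ apart differ by $O(1/r_j)$. Also $\theta_E=O(\sqrt L)$, which gives the dimension bound.

*Return.* Put $\bar\gamma=\gamma(\theta_E)$ and $u_j=-\bar\gamma$ for $E\le j<L$. Extend the notation by $z_j=\sum_{i<j}m_iu_i$ for $J\le j\le L$.

*Proof of (a).* We have $z_L=z_E-\rho\bar\gamma=0$. The vectors $u_p,u_q$ are the directions of consecutive chords of the sphere of radius $r$, and they are not opposite by (4). Three distinct points of a sphere are not collinear, so these vectors are independent.

*Proof of (b).* For a used spiral index $j$, Lemma 1 and the definition of $r_j$ give

$$\langle u_j,\gamma(\theta)\rangle\ge0\quad(\theta\ge\theta_{j+1}),\qquad \langle u_j,z_j\rangle=\frac{r_{j+1}^2-r_j^2-m_j^2}{2m_j}\le-\frac38 . \tag{5}$$

We claim that

$$\langle u_j,w\rangle\le0\ \text{ for }j\in U,\ \text{ with strict inequality if }j\le J+\tau. \tag{6}$$

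If $t_{j+1}\le5r$, the radius is constant and Lemma 1(ii) applies. Otherwise, chords of total length at least $4r$ have already been drawn at radius $r$. The parameter has then reached $4$, so $u_j\perp w$. For $j\le J+\tau$, strictness follows from (4), (5) and $w=z_j-\sum_{J\le i<j}m_iu_i$.

The coordinates in (b) are clearly nonnegative for $k\le J$. They are at least $1-O(1/r)$ for $J\le k\le J+4\tau+4$, by (3). From time $J+\tau$ on they are nonincreasing, by (3) and (6), and they end at $0$.

*Proof of (c).* For $j\in U$, the difference $z_j-y_j$ is the sum of the pending steps, namely those $k\ge j$ with $\sigma(k)<j$. There are at most $\tau$ of them.

Let $j\in U$ be a spiral index. By (3) and (4), the inner product of $u_j$ with a step made during $[j,j+\tau)$ is $1-O(1/r)$ for a spiral step and $O(1/r)$ for any other step. With (5), this gives $\langle u_j,y_j\rangle\le-1/4$. Now take $i\in U$ with $i>j$.

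**Case 1:** $i>j+\tau$. Then $y_i=z_{i-\tau}+\sum_{l=i-\tau}^{i-1}m'_lu_l$ with $0\le m'_l\le m_l$. If $i-\tau\ge E$, this is a nonnegative multiple of $\bar\gamma$. Otherwise, by (4), $z_{i-\tau}$ plus the spiral terms lies within $O(1/r)$ of a point $z'$ on the polygon through $z_{i-\tau},\dots,z_E$. Return terms can occur only if $z'=\rho\bar\gamma+O(1)$. If there are $m'$ of them, then

$$z'-m'\bar\gamma=(1-m'/\rho)z'+O(1/\rho).$$

In every case (5) gives $\langle u_j,y_i\rangle\ge-O(1/r)$. Hence $\langle u_j,y_i-y_j\rangle>0$.

**Case 2:** $i\le j+\tau$, and one of the steps $j,\dots,i-1$ is a spiral step. Then $\langle u_j,y_i-y_j\rangle\ge1-O(1/r)>0$.

**Case 3:** $i\le j+\tau$, and none is a spiral step. Step $j$ must then be a launch step, so $j<J+\tau$. Consequently all these steps are launch steps and $i\le J+\tau$. By (3) and (6), $\langle u_i,y_j-y_i\rangle>0$.

Group together the spiral indices that are joined only by launch steps. Place later groups lower in the order, and within a group place earlier indices lower. Place all return indices below all spiral indices.

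It remains to order the return indices. For a used return index $j$, we have $\langle\bar\gamma,z_j\rangle\ge1$, so the height $\langle\bar\gamma,y_j\rangle$ is at least $1-O(1/r)>0$. During $[E,L)$, each return step changes the height by $-1$. Each of the at most $\tau$ spiral steps changes it by $O(1/r)$, and this change is positive because

$$\langle z_{l+1}-z_l,\bar\gamma\rangle\ge(r_{l+1}-r_l)\langle\gamma(\theta_{l+1}),\bar\gamma\rangle>0 .$$

The heights are therefore distinct. Ordering the return indices by increasing height proves (c).

*Proof of (d).* For $j=\sigma(k)\in[0,L)$,

$$\tfrac12\|y_{k+1}\|^2-\tfrac12\|y_k\|^2=\tfrac12+\langle u_j,y_j\rangle+\langle u_j,y_k-y_j\rangle .$$

The left sides sum to zero. Apart from $O(K)$ values of $k$, the steps $j,\dots,k$ are all spiral steps or all return steps. In the first case the last term is $k-j-O(1/r_j^2)$, by (4) and $1-\langle u,u'\rangle=\frac12\|u-u'\|^2$. In the second case it equals $k-j$. Since $\sum_jr_j^{-2}=O(\log L)$, (d) follows. □

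We now join laps into a run on a single convex function.

**Lemma 5.** *There are $C_1$ and $N_0$, depending only on $\tau$, with the following property. Suppose that $N\ge N_0$, $\delta>0$ and*

$$\sum_{k=a}^{a+N-1}\big(\tau_k+\tfrac12-\delta\big)\ge C_1\log N\qquad\text{for all }a\ge0. \tag{7}$$

*Then, for all sufficiently large $n$, there is a convex, Lipschitz, coercive function on $\mathbb R^n$ whose minimizers form a closed ball of radius $\delta$ and which has a nonterminating unconstrained run with $\alpha=1$. If the delay is constant, every $n\ge C_1\sqrt N$ suffices.*

**Proof.** *Step 1: dividing time into laps.* We take $g_j=g_0$ for $j<0$, and so put $\sigma(k)=(k-\tau_k)_+$. Let $a_0=0$. Let $a_{i+1}$ be the smallest integer $a\ge a_i+N$ such that step $a-1$ is the first use of its index. Any $\tau+1$ consecutive steps include a first use, so $a_{i+1}-a_i\le N+\tau$.

Lap $i$ consists of the indices in $[a_i,a_{i+1})$, and its *trigger* is the index $\sigma(a_{i+1}-1)$. For $i\ge1$, its *type* consists of the parity of $i$ and the word $(k-\sigma(k))_{a_i-1\le k\le a_{i+1}+\tau}$. Lap $0$ has a type of its own. There are finitely many types, and only three for a constant delay.

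Apply Lemma 4 once to each type $A$, measuring indices from the start of the lap. Let $H_A$ be the resulting space, enlarged by one orthogonal unit vector $h_A$. Embed the spaces $H_A$ orthogonally in $\mathbb R^n$. This gives the asserted dimension. For a large parameter $R$, put

$$\mathbf 1_A=\sum_{s\le K}e_s^A,\qquad x^*=\sum_A\big((\delta+1)\mathbf 1_A+Rh_A\big),\qquad \eta=R^{-3/2}.$$

Let $D$ be the closed ball of radius $\delta$ about $x^*$.

*Step 2: tilting the directions.* Within a type $A$, define

$$\beta_j=\langle u_j,(\delta+1)\mathbf 1_A-y_j\rangle-\delta\qquad(j\in U).$$

Condition (7) forces $\delta<\tau+\frac12$. By (a), (b) and (d), the sum $\sum_Um_j\beta_j$ is at least the left side of (7), with $a=a_i$, minus $O(\log N)$. For $C_1$ large, the $m_j$-weighted mean $\bar\beta$ of the $\beta_j$ is therefore positive. From now on, $O(\cdot)$ refers to $R\to\infty$ with everything else fixed.

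Set $v_j=u_j$ for $j<J$, and

$$v_j=\chi_ju_j+\frac{\bar\beta-\beta_j}{R}\,h_A\qquad(j\in U).$$

At the trigger, add the term $-\eta\mathbf 1_{A'}$, where $A'$ is the type of the next lap. In each case choose $\chi_j=1-O(R^{-2})$ so that $\|v_j\|=1$. The $h_A$-terms cancel in $\sum_jm_jv_j$, so the $H_A$-component of this sum is $O(R^{-2})$.

Let $m^*$ be the number of uses of the preceding lap's trigger, with $m^*=1$ for lap $0$. This number is determined by $A$. By (a), the map $(v,v')\mapsto m_pv+m_qv'$, on pairs of unit vectors of $H_A$, is a submersion at $(u_p,u_q)$. We can therefore change $v_p$ and $v_q$ by $O(\eta)$, keeping them unit vectors in $H_A$, so that the $H_A$-component of $\sum_jm_jv_j$ is exactly $m^*\eta\mathbf 1_A$.

*Step 3: the trajectory.* Let $x_0=-\eta\mathbf 1_{A_0}$, where $A_0$ is the type of lap $0$, and let $x_{k+1}=x_k+v_{\sigma(k)}$. Each lap exactly cancels the displacement that the preceding trigger, or $x_0$, produced in its space.

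Thus the $H_A$-component of $x_k$ vanishes unless $a_i\le k<a_{i+1}+\tau$ for a lap $i$ of type $A$. In that case it depends only on $A$ and $k-a_i$, and it equals $y_{k-a_i}+O(1/R)$. The trajectory takes finitely many values, and it avoids $D$ for large $R$.

Call the iterates with relative index in $U$ *regular*. A regular iterate lies in the space of its own type. Order the types arbitrarily, and order the regular iterates within each type by $\prec$. For large $R$, every regular iterate $x_j$ satisfies

$$\langle v_j,z-x_j\rangle>0\quad\text{if $z\in D$ or $z$ is a lower regular iterate.} \tag{8}$$

For $z\in D$, this follows from $\langle v_j,x^*-x_j\rangle=\delta+\bar\beta+O(R^{-1/2})$. For iterates of the same type, it follows from the order in (c). For other types, the inner product tends to $-\langle u_j,y_j\rangle>0$.

Next, define

$$\psi(x)=\max_{A,s}\big(-\langle e_s^A,x\rangle\big)-\eta/2 .$$

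At relative time $k$ in a lap of type $A$, the $e_s^A$-coordinate behaves as follows.

- For $0\le k<J$, it equals $\langle e_s,y_k\rangle-\nu_k\eta$, where $\nu_k\ge1$ does not depend on $s$.
- For $J\le k\le J+4\tau+4$, it is positive by (b).
- Later, all uses of $p$, $q$ and the preceding trigger are over. The coordinate is minus the sum of its remaining increments, so it equals $\langle e_s,y_k\rangle+O(R^{-2})>-\eta/2$.

Hence $\psi<0$ at regular iterates, and clearly $\psi<0$ on $D$. At a launch iterate $x_j$, (b) shows that $\psi(x_j)>0$ and that $-v_j$ is a subgradient of $\psi$.

*Step 4: the objective.* Start with $F=\operatorname{dist}(\cdot,D)$ and treat the regular iterates from lowest to highest. At an iterate $x$, replace $F$ by its maximum with

$$z\mapsto F(x)-\Lambda\langle v,z-x\rangle$$

for each of the finitely many directions $v$ assigned to $x$. By (8), we may choose $\Lambda$ so large that these affine functions are negative on $D$ and at all lower regular iterates. Values at treated points never change afterward, so $-\Lambda v$ is a subgradient of the final $F$ at $x$.

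Finally, put $f=\max\{F,\Lambda'\psi\}$, with $\Lambda'$ so large that $\Lambda'\psi>F$ at all launch iterates. This function is convex, Lipschitz and coercive, and its set of minimizers is $D$. For each used index $j$, we have $-v_j\in\partial^\star f(x_j)$. The trajectory is therefore a nonterminating run. □

**Theorem 2.** *Under Assumption 1, the critical step for $\delta$-problems of arbitrary finite dimension with $f$ coercive or $X$ compact is $2\delta/(2\underline\tau+1)$. The value is the same for the subclass of unconstrained problems with convex, Lipschitz, coercive $f$.*

**Proof.** We first show that a nonterminating run is bounded. This is clear for compact $X$. For coercive $f$, choose a bounded sublevel set $S$ containing the closed ball of radius $\tau+1$ about $x^*$, and let $j=k-\tau_k$. If $x_j\notin S$, then $\langle v_j,x^*-x_j\rangle\ge\tau+1$, and (2) gives $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$. If $x_j\in S$, then $x_{k+1}$ is within $\tau+1$ of $S$. So the run is bounded.

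Lemma 3 now bounds $\sum_{k=a}^{a+N-1}(\delta-\tau_k-\frac12)$ from above, uniformly in $a$ and $N$. Thus $\delta\le\underline\tau+\frac12$. Conversely, if $\delta<\underline\tau+\frac12$, then (7) holds for large $N$, and Lemma 5 applies. □

### 3.3. The Effect of the Dimension

For a constant delay, the dimension used in Lemma 5 is nearly the smallest possible.

**Theorem 3.** *Let $\tau_k=\tau\ge1$ for all $k$, and let $n\ge2$. Let $\alpha_n$ be the critical step for either the convex or the plateau-free $\delta$-problems in $\mathbb R^n$. Then*

$$\frac{2\delta}{2\tau+1}\Big(1+\frac c{n^2}\Big)\le\alpha_n\le\frac{2\delta}{2\tau+1}\Big(1+\frac{C_\tau\log n}{n^2}\Big),$$

*where $c>0$ is an absolute constant and $C_\tau$ depends only on $\tau$.*

**Proof.** For large $n$, the upper bound follows from Lemma 5 with $N=\lfloor(n/C_1)^2\rfloor$ and $\delta=\tau+\frac12-C_1(\log N)/N$. For the remaining $n$, it suffices to enlarge $C_\tau$ and note that $\alpha_n\le2\delta$. Indeed, if $\delta<\frac12$, the run on $(\|x\|-\delta)_+$ from $\frac12e_1$ stays in $(\frac12+\mathbb Z)e_1$.

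For the lower bound, consider a nonterminating run on a plateau-free problem. By Theorem 1, $\varepsilon:=\tau+\frac12-\delta\ge0$. Put

$$\lambda=\tau+1,\qquad\omega=\sqrt{\varepsilon/\lambda},\qquad\mu=4000n,\qquad\ell=\mu\lambda .$$

It suffices to show that $\omega>1/(20000\mu)$, since then $\delta\le(\tau+\frac12)(1-c/n^2)$. Suppose instead that $\omega\le1/(20000\mu)$.

*Step 1: most blocks are almost straight.* Let $\mathbb E$ denote the limit of averages over $0\le j<B\ell$, along a sequence $B\to\infty$ for which the finitely many averages below converge. It is shift-invariant on bounded sequences. Lemma 3 gives $\sum_{i=0}^\tau\mathbb E\|v_j-d_{j+i}\|^2\le2\varepsilon$. By the Cauchy–Schwarz inequality,

$$\sum_{i=0}^\tau\mathbb E\|v_j-d_{j+i}\|\le\sqrt2\,\lambda\omega .$$

For $0\le s\le\lambda/2$, compare both $v_j$ and $v_{j+s}$ with $d_{j+i}$, and average over $s\le i\le\tau$. This gives $\mathbb E\|v_j-v_{j+s}\|\le6\omega$. Since $\tau\ge1$, we have $\lfloor\lambda/2\rfloor\ge\lambda/3$, and the triangle inequality yields

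$$\mathbb E\|v_j-v_{j+s}\|\le54\mu\omega\quad(|s|\le3\ell),\qquad \mathbb E\|v_j-d_{j+s}\|\le56\mu\omega\quad(|s|\le2\ell).$$

Let $Q_b=[b\ell,(b+1)\ell)$. Call $b\ge1$ *good* if some unit vector $u$ satisfies

$$\sum_{i\in Q_{b-1}\cup Q_b\cup Q_{b+1}}\big(\|d_i-u\|+\|v_i-u\|\big)\le\ell/20. \tag{9}$$

Averaged over $u=v_j$ with $j\in Q_b$, and then over $b$, the left side is at most $440\ell\mu\omega+o(1)$. By Markov's inequality, at least $0.56B-o(B)$ of the first $B$ blocks are good.

*Step 2: escape from a low point is slow.* Suppose that $z\in X$ and $f(z)\le f(x_j)$ for $s\le j<t$. Since the problem is plateau-free, $\langle v_j,z-x_j\rangle\ge0$ for these $j$. Summing (2) gives

$$\tfrac12\|x_{t+\tau}-z\|^2+\sum_{j=s}^{t-1}\langle v_j,z-x_j\rangle\le\tfrac12\|x_{s+\tau}-z\|^2+\lambda(t-s). \tag{10}$$

In particular,

$$\|x_t-z\|\le\|x_s-z\|+2\lambda+\sqrt{2\lambda(t-s)}. \tag{11}$$

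For every $b$, let $z_b$ be an iterate of least value in $Q_b$. Now let $b$ be good. For $(b-1)\ell\le s\le t\le(b+2)\ell$, (9) gives $\|x_t-x_s-(t-s)u\|\le\ell/20$. If $x_s$ has the least value on $[s,t)$, then (11) forces

$$t-s\le\ell/20+2\lambda+\sqrt{6\lambda\ell}\le\ell/10 .$$

It follows that $f(z_{b-1})>f(z_b)>f(z_{b+1})$, and that each of these three iterates lies in the last tenth of its block. Hence $\xi:=(z_{b+1}-z_b)/\ell$ satisfies $\|\xi-u\|\le0.15$.

*Step 3: a good block moves in an almost new direction.* For every $b$, let $\pi(b)$ be the largest $b'<b$ with $f(z_{b'})<f(z_b)$, or $-1$ if there is none. The intervals $I_b=(\pi(b),b]$ satisfy the nesting condition of Lemma 2. Put $M_b=\ell^{-1}\sum_{j\in Q_b}v_jv_j^{\mathsf T}$, and define $A_b$ as in that lemma.

Let $b$ be good, and set $s=(\pi(b)+1)\ell$, $t=(b+1)\ell$ and $T=t-s$. Step 2 shows that $T\ge2\ell$. If $\pi(b)\ge0$, apply (11) starting at the time of $z_{\pi(b)}$. It shows that $x_s,\dots,x_t$ all lie within

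$$2\lambda+\sqrt{2\lambda(T+\ell)}\le2\sqrt{\lambda T}$$

of $z_{\pi(b)}$. If $\pi(b)=-1$ and $b$ is large, (11) shows that they lie within $2\sqrt{\lambda T}$ of $x^*$. We discard the finitely many exceptional $b$.

These iterates thus have diameter at most $4\sqrt{\lambda T}$. Since $\|x_t-x_{t-2\ell}\|\ge1.95\ell$, we also have $\ell\le3\sqrt{\lambda T}$. Both $z_b$ and $z_{b+1}$ lie within $\ell$ of $x_t$, and hence within $7\sqrt{\lambda T}$ of $x_{s+\tau}$.

Inequality (10) applies to both points and bounds each of the two sums by $26\lambda T$. All summands are nonnegative, and their difference at index $j$ is $\ell\langle v_j,\xi\rangle$. Therefore

$$\frac1T\sum_{j=s}^{t-1}|\langle v_j,\xi\rangle|\le\frac{52}\mu .$$

As $\|\xi\|\le1.15$, this gives $\xi^{\mathsf T}(\mathrm{Id}+\mu A_b)\xi\le62$. On the other hand, (9) shows that the average of $\langle v_j,\xi\rangle$ over $Q_b$ is at least $0.85-1.15/20$. Thus $\xi^{\mathsf T}M_b\xi\ge0.62$. The Cauchy–Schwarz inequality now gives

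$$\operatorname{tr}\big((\mathrm{Id}+\mu A_b)^{-1}M_b\big)\ge\frac{\xi^{\mathsf T}M_b\xi}{\xi^{\mathsf T}(\mathrm{Id}+\mu A_b)\xi}\ge\frac1{100}.$$

Summing over good blocks and using Lemma 2, we obtain

$$\frac{0.56B-o(B)}{100}\le B\,\frac{\log4001}{4000}<0.003B,$$

which is false for large $B$. □

## 4. Examples

Three delay rules are described in [4], and the guarantee proved there is $\alpha<2\delta/(2\tau+3)$ for each. Theorems 1 and 2 give the following critical steps.

| Delay rule | All $\delta$-problems | $f$ coercive or $X$ compact |
|---|---|---|
| Constant, $\tau_k=\tau$ | $2\delta/(2\tau+1)$ | $2\delta/(2\tau+1)$ |
| Cyclic, $\tau_k=k\bmod(\tau+1)$ | $2\delta/(\tau+1)$ | $2\delta/(\tau+1)$ |
| Independent and uniform on $\{0,\dots,\tau\}$ | $2\delta/(\tau+1)$ | $2\delta$ |

The last row holds for almost every delay sequence. Such a sequence has $\bar\tau=\tau/2$, and it has $\underline\tau=0$ because it contains arbitrarily long strings of zeros. On coercive problems, these random delays therefore leave the undelayed threshold unchanged.

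The dimension effect of Theorem 3 is absent for cyclic delays. Let $\alpha=1$, $\lambda=\tau+1$ and $\delta<\lambda/2$, and consider

$$f(x)=\max\{(\|x\|-\delta)_+,\ \Lambda(|x^{(1)}|-\delta)\}$$

on $\mathbb R^2$. For large $\Lambda$, the run from $(\lambda/2,\lambda)$ travels to $(-\lambda/2,\lambda)$ and back forever. So planar convex problems already force the cyclic threshold, whereas for a constant positive delay no fixed dimension does.

## 5. Conclusions

For every bounded delay sequence, we determined the critical constant step of the delayed star subgradient method. It depends on the lower Cesàro mean of the delays in general, and on their lower Banach mean when the objective is coercive or the constraint set is compact. For a fixed constant positive delay, convexity in $\mathbb R^n$ improves the threshold by a relative amount $n^{-2+o(1)}$.

The two bounds in Theorem 3 differ by a factor of order $\log n$, and we have not determined which is closer to the truth. For convex problems without coercivity or compactness, when $\underline\tau<\bar\tau$, our results only place the critical step between the values in Theorems 1 and 2.
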